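# SHARP STABILITY OF CONSTRUCTIVE CAUSAL ABSTRACTION UNDER INTERVENTION COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An abstraction mapping is constructive when its outputs read disjoint sets of low-level variables. Fan and Zhang showed that a surjective mapping realizing every high-level intervention is constructive exactly when it preserves intervention composition. Their theorem gives no information once a single composition equality fails. We prove a quantitative version with the optimal constant, assuming neither surjectivity nor coverage. For $n$ low-level variables and any distribution on their states, an average composition defect $\varepsilon$ along random intervention sequences places the mapping within $\sqrt{2n\varepsilon}$ of a constructive one. For independent variables and squared loss, one composition step suffices. The bound for $m$ outputs is then $\sqrt{(1-1/m)n\varepsilon}$, and this constant is optimal for every $m$. Both results allow inexact interventions, and neither is given a partition. We also determine which families of high-level target sets can replace full coverage in the exact theorem. The smallest such families have $\lceil\log_2m\rceil$ members.

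## 1 INTRODUCTION

A causal abstraction translates the states and interventions of a detailed structural causal model (SCM) into those of a coarser one. In a constructive abstraction, each high-level variable summarizes its own block of low-level variables (Beckers & Halpern, 2019). Much work on neural interpretability starts from such blocks (Geiger et al., 2021; 2025), so it is useful to know which properties of interventions imply that they exist.

Beckers & Halpern (2019) conjectured that strong abstraction would essentially be enough. Fan & Zhang (2026) gave analytic counterexamples and identified a condition that does suffice. For a surjective mapping with full high-level coverage, they proved that constructivity is equivalent to preservation of intervention composition on a restricted domain. They also trained mappings to satisfy sampled composition equalities. A trained mapping satisfies these only approximately, and their theorem does not apply to it.

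This leaves three questions: *(i) How much coverage does the exact characterization need? (ii) Is a mapping that nearly preserves composition close to a constructive mapping, and at what rate? (iii) When is it enough to check a single composition step?*

A family of target sets can replace full coverage if and only if it separates the high-level variables (Theorem 1). Thus $\lceil\log_2m\rceil$ of the $2^m$ target sets suffice, and fewer do not.

Our main result answers the second question. We implement high-level assignments by copying low-level values from random source states, and we measure how much this disturbs the other outputs. The set of copied variables may depend on the source, and the sets for different outputs may overlap. If the mean disturbance along a sequence of such interventions is at most $\varepsilon$, the distance to a constructive mapping is at most $\sqrt{2n\varepsilon}$ (Theorem 2). This holds for every distribution, and the constant cannot be lowered. The case $\varepsilon=0$ recovers Fan and Zhang's implication from composition to constructivity.

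Correlated inputs can require sequences of nearly linear length. For independent inputs one step is enough, and we find the best constant for each number of outputs (Theorem 4). It follows that finitely many composition checks give a statistical certificate of approximate constructivity, even on continuous spaces (Corollary 5).

## 2 PRELIMINARIES

We use the setting of Beckers & Halpern (2019) in the notation of Fan & Zhang (2026). The low-level variables $V_L$ and high-level variables $V_H$ have state spaces $\mathcal X=\prod_{r=1}^n\mathcal X_r$ and $\mathcal Y=\prod_{j=1}^m\mathcal Y_j$, where $m\ge2$ and $|\mathcal Y_j|\ge2$. Fix a mapping $\tau:\mathcal X\to\mathcal Y$. For $K\subseteq[m]$, write $\tau_K=(\tau_j)_{j\in K}$ and $\bar K=[m]\setminus K$.

**Definition 2.1** (Interventions and composition)**.** A hard intervention is a partial assignment $i=(S\leftarrow s)$ with support $\operatorname{supp}(i)=S$. Its cylinder is $\operatorname{Rst}(i)=\{x:x_S=s\}$. The state $i\cdot x$ is obtained from $x$ by overwriting $x_S$ with $s$. The composite $i\circ h$ makes both assignments and gives priority to $i$, so $(i\circ h)\cdot x=i\cdot(h\cdot x)$. The same notation applies at the high level.

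**Definition 2.2** (Canonical interventions)**.** An intervention $i$ is *canonical*, with image $\omega_\tau(i)=(K\leftarrow b)$ and *target set* $K$, if $\tau(\operatorname{Rst}(i))=\operatorname{Rst}(K\leftarrow b)$. It is *minimal* if no proper restriction of it is canonical with the same image. The mapping $\tau$ *covers* $K$ if every $(K\leftarrow b)$ is such an image. It has *full coverage* if it covers every $K\subseteq[m]$.

**Definition 2.3** (Constructive mappings)**.** The relevant set $R_j$ consists of those $r$ for which $\tau_j$ distinguishes some two states that differ only at $r$. Put $R_K=\bigcup_{j\in K}R_j$. The mapping is *constructive* if $R_1,\dots,R_m$ are pairwise disjoint.

Changing one coordinate at a time shows that $\tau_K(x)$ is determined by $x_{R_K}$.

**Definition 2.4** (Composition preservation)**.** The domain $\mathcal J_\tau^{\rm rel}$ contains each canonical $i$ whose target set $K$ satisfies $\operatorname{supp}(i)\subseteq R_K$. The domain $\mathcal J_\tau$ also permits assignments outside $R_{[m]}$. For either domain $D$, condition $\mathrm{Comp}_D$ states that

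$$i\circ h\in D\quad\text{and}\quad\omega_\tau(i\circ h)=\omega_\tau(i)\circ\omega_\tau(h)\qquad(i,h\in D).$$

The result we strengthen is the following.

**Theorem FZ** (Fan & Zhang, 2026, Theorem 3)**.** *Let $\tau$ be surjective with full coverage, and let $D$ be $\mathcal J_\tau$ or $\mathcal J_\tau^{\rm rel}$. Then $\tau$ is constructive if and only if $\mathrm{Comp}_D$ holds.*

## 3 WHEN PARTIAL COVERAGE IS ENOUGH

A family $\mathcal K$ of subsets of $[m]$ is *separating* if, for all $j\ne k$, some member contains exactly one of $j,k$ (Rényi, 1961).

**Theorem 1** (Optimal coverage)**.** *Let $\mathcal K$ be separating, and let the surjective mapping $\tau$ cover every $K\in\mathcal K$. The following are equivalent.*

1. *$\tau$ is constructive.*
2. *$\mathrm{Comp}_{\mathcal J_\tau}$ holds.*
3. *$\mathrm{Comp}_{\mathcal J_\tau^{\rm rel}}$ holds.*
4. *$\tau(i\cdot x)=\omega_\tau(i)\cdot\tau(x)$ for every state $x$ and every minimal $i$ whose target set is $K$ or $\bar K$ for some $K\in\mathcal K$.*

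*If $\mathcal K$ is not separating, some surjective mapping onto $\mathcal Y$ covers all its members and satisfies 2–4 but not 1. The least size of a family for which the equivalence always holds is $\lceil\log_2m\rceil$.*

**Proof sketch.** We adapt Fan and Zhang's argument, which uses the $m$ complements of singletons as target sets. By statement 4, minimal interventions targeting $K$ avoid $R_{\bar K}$. Assigning $R_{\bar K}$ therefore leaves every value of $\tau_K$ attainable, so this assignment is canonical with target set $\bar K$. Each variable of $R_{\bar K}$ occurs in a minimal restriction of some such assignment, and these restrictions avoid $R_K$. Hence $R_K\cap R_{\bar K}=\varnothing$. Appendix A gives the proof.

## 4 APPROXIMATE COMPOSITION FORCES APPROXIMATE CONSTRUCTIVITY

From now on, spaces are standard Borel, mappings are measurable, and $\mu$ is a probability distribution on $\mathcal X$. Each $\mathcal Y_k$ carries a measurable metric $d_k\le1$. The examples in this section use the discrete metric. Define

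$$\delta_\mu(\tau)=\inf_{\sigma\text{ constructive}}\ \sum_{k=1}^m\mathbb E_{x\sim\mu}\,d_k\big(\tau_k(x),\sigma_k(x)\big).\tag{1}$$

Neither $\tau$ nor $\sigma$ has to be surjective.

### 4.1 MEASURING THE COMPOSITION DEFECT

One might keep the hypotheses of Theorem FZ and ask that every $i\in\mathcal J_\tau$ compose correctly with $(V_L\leftarrow x)$ for most $x\sim\mu$. This does not make $\delta_\mu(\tau)$ small.

**Example 4.1** (An override)**.** Let $\mathcal Y=\{0,1\}^2$. Take two low-level variables: $Z$ ranges over $\mathcal Y$, and $F$ ranges over all high-level interventions. Set $\tau(f,z)=f\cdot z$. Since $\omega_\tau(F\leftarrow f)=f$, coverage is full. The domain $\mathcal J_\tau$ consists of the empty intervention, the total assignments, and $(F\leftarrow f)$ for $f\ne\varnothing$.

Under $\mu$, let $F=\varnothing$ and let $Z$ be uniform. Every member of $\mathcal J_\tau$ composes correctly with $\mu$-almost every state. However, one output of any constructive mapping ignores $Z$, so $\delta_\mu(\tau)\ge1/2$.

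In this example, the interventions on single outputs use a mechanism that is inactive under $\mu$. We therefore copy intervention values from sampled states, as interchange interventions do (Geiger et al., 2021).

**Definition 4.1** (Implementation rules)**.** A *rule* assigns to each $j\in[m]$ and each source state $z$ a set $S_j(z)\subseteq[n]$ and a declared value $\hat\tau_j(z)\in\mathcal Y_j$. Writing

$$i_j(z)=\big(S_j(z)\leftarrow z_{S_j(z)}\big),$$

we require $\hat\tau_j$ to be constant on $\operatorname{Rst}(i_j(z))$ for every $z$. The rule is *exact* if $\hat\tau=\tau$.

We regard $i_j(z)$ as an implementation of $Y_j\leftarrow\hat\tau_j(z)$. Every mapping has an exact rule, for instance $S_j=R_j$. Any choice of canonical interventions that agree with $z$ and target $Y_j$ is also an exact rule. A decision tree that approximates $\tau_j$ gives an inexact rule, with $S_j(z)$ the set of variables it reads.

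Suppose the rule is exact and $i=i_j(z)$. The states $\tau(i\cdot x)$ and $(Y_j\leftarrow\tau_j(z))\cdot\tau(x)$ are the two sides of the composition equality for $i$ and $(V_L\leftarrow x)$. They agree at $j$, so their distance is

$$\sum_{k\ne j}d_k\big(\tau_k(i\cdot x),\tau_k(x)\big).$$

We average this quantity along random sequences of interventions.

**Definition 4.2** (Composition defect)**.** Draw $j_1,j_2,\dots$ uniformly from $[m]$ and $x,z_1,z_2,\dots$ from $\mu$, all independently. Start from $w_1^0=\dots=w_m^0=\varnothing$. In round $s\ge1$, set

$$h_s=i_{j_s}\big(w_{j_s}^{s-1}\cdot z_s\big),\qquad w_k^s=\begin{cases}h_s\circ w_k^{s-1},&k\ne j_s,\\ w_k^{s-1},&k=j_s.\end{cases}$$

The *composition defect* and the *implementation error* of round $s$ are

$$\varepsilon_s=m\,\mathbb E\sum_{k\ne j_s}d_k\big(\tau_k(w_k^s\cdot x),\tau_k(w_k^{s-1}\cdot x)\big),\qquad \eta_s=\sum_k\mathbb E\,d_k\big(\hat\tau_k(w_k^{s-1}\cdot x),\tau_k(w_k^{s-1}\cdot x)\big).$$

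Thus $w_k^s$ composes all interventions so far that were aimed at outputs other than $Y_k$. If composition is preserved, it leaves $\tau_k$ unchanged. The factor $m$ turns the average over targets into a sum. Exact rules have $\eta_s=0$.

### 4.2 A SHARP BOUND FOR EVERY DISTRIBUTION

**Theorem 2** (Stability of constructivity)**.** *For any mapping $\tau$, distribution $\mu$, and rule, put $\varepsilon=\sup_s\varepsilon_s$ and $\eta=\sup_s\eta_s$. Then*

$$\boxed{\delta_\mu(\tau)\le\eta+\sqrt{2n\varepsilon}.}\tag{2}$$

*More precisely, for every integer $T\ge1$,*

$$\delta_\mu(\tau)\le\max_{s\le T}\eta_s+\frac{mn}{T}+\frac{T-1}{2m}\max_{s\le T}\varepsilon_s.\tag{3}$$

*The number $2$ in (2) cannot be replaced by a smaller absolute constant, even for exact rules.*

**Proof sketch.** After $s$ rounds, give output $k$ the variables that have been assigned only by interventions aimed at $Y_k$. These blocks are disjoint. To evaluate output $k$ from its block, apply $w_k^s$, freeze the variables that were never assigned, and return the declared value.

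Applying $w_k^s$ costs at most the accumulated defect. Freezing matters only if the next intervention aimed at $Y_k$ would assign a new variable, and new variables appear in at most $n$ rounds. Averaging over $s$ balances these two costs. Appendix B proves the bounds, and Appendix C proves optimality.

**The exact case.** If $\tau$ is constructive, the exact rule $S_j=R_j$ has zero defect for every $\mu$. Conversely, suppose some exact rule never disturbs an untargeted output. If $r\in R_j\cap R_k$ with $j\ne k$, choose a pair of states witnessing each relevance, and let $\mu$ be uniform on these states. Every constructive mapping errs on one of them. Hence $\delta_\mu(\tau)\ge1/4$, contrary to (2). No measurability assumption is needed here, because we may restrict to a finite product containing these states.

Under full coverage and $\mathrm{Comp}_D$, the intervention $(R_j\leftarrow z_{R_j})$ is canonical with target set $\{j\}$; see (6). It lies in $D$, so it disturbs no other output. The implication from composition to constructivity in Theorem FZ is therefore the zero-defect case of Theorem 2.

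**Long sequences can be necessary.** For every $\alpha\in(0,1)$, Appendix C gives examples with exact rules, fixed $m$, and $n\to\infty$, such that

$$\delta_\mu(\tau)\ge m/2-o(1),\qquad n\max_{s\le n^{1-\alpha}}\varepsilon_s\to0.$$

So the supremum in (2) cannot be restricted to the first $n^{1-\alpha}$ rounds.

Since $\mu$ is arbitrary, it can be an outcome distribution of the low-level SCM.

**Corollary 3** (Application to causal models)**.** *Let $M_L,M_H$ be SCMs with a context map $\tau_{\mathcal U}$. Suppose $\tau(M_L^i(e))=M_H^{\omega_\tau(i)}(\tau_{\mathcal U}(e))$ for all contexts $e$ and all $i$ in some domain of canonical interventions. Draw $(i,e)$ from any distribution on such pairs, and let $\mu$ be the law of the solution $M_L^i(e)$. Then, for every rule,*

$$\inf_{\sigma\text{ constructive}}\sum_k\mathbb E\,d_k\Big(\sigma_k(M_L^i(e)),\ M_H^{\omega_\tau(i)}(\tau_{\mathcal U}(e))_k\Big)\le\eta+\sqrt{2n\varepsilon}.$$

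*Proof.* By consistency, the left side equals $\delta_\mu(\tau)$. □

## 5 ONE COMPOSITION STEP FOR INDEPENDENT INPUTS

Now let $\mu$ be a product distribution, and let each $\mathcal Y_k$ lie in the unit ball of a separable Hilbert space. Approximating mappings and declared values may take values anywhere in that space. For independent $x,z\sim\mu$, define

$$\delta^{\rm sq}=\inf_{\sigma\text{ constructive}}\sum_k\mathbb E\|\tau_k-\sigma_k\|^2,\qquad \eta^{\rm sq}=\sum_k\mathbb E\|\tau_k-\hat\tau_k\|^2,$$

$$\varepsilon^{\rm sq}=\sum_j\sum_{k\ne j}\mathbb E\big\|\tau_k(i_j(z)\cdot x)-\tau_k(x)\big\|^2.$$

Up to normalization, $\varepsilon^{\rm sq}$ is the population form of the output loss of Fan & Zhang (2026, Section 5), with intervention values copied from source states.

**Theorem 4** (One-step stability)**.** *Every rule satisfies*

$$\boxed{\delta^{\rm sq}\le\eta^{\rm sq}+\sqrt{\Big(1-\frac1m\Big)\,n\,\varepsilon^{\rm sq}}.}\tag{4}$$

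*For each $m\ge2$, the factor $1-1/m$ is optimal, even for exact rules on finite spaces. Conversely, some rule has $\eta^{\rm sq}=\delta^{\rm sq}$ and $\varepsilon^{\rm sq}\le2(m-1)\delta^{\rm sq}$.*

**Proof sketch.** For each variable, find the output whose rule copies it most often, and add up the copying probabilities of the other outputs. If this sum is below a threshold, give the variable to its most frequent user. Give all remaining variables to the most disturbed output. Integrating the cost of this partition over all thresholds yields (4). Appendix D proves the bounds, and Appendix E proves optimality.

Both the square root and the dependence on $n$ are unavoidable, even under the surjectivity and coverage assumptions of Theorem FZ.

**Example 5.1** (Shared memory)**.** We combine $m$ copies of the standard addressing function. Take $N\ge m$ cells $C_r\in\{-1,1\}$ and $m$ pointers $P_j\in\{0,\dots,N\}$, so $n=N+m$. Set $\tau_j=C_{P_j}$, with $C_0=0$. The rule for $j$ copies $P_j$ and the cell it addresses, if any.

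The other outputs can use distinct free cells. Hence this intervention lies in $\mathcal J_\tau^{\rm rel}$ and has target set $\{j\}$. Reserving cell $j$ for output $j$ shows that $\tau$ maps onto $\{-1,0,1\}^m$ with full coverage.

Let all variables be independent and the cells uniform. Let each pointer be $0$ with probability $1-\theta$ and otherwise uniform on $[N]$. An output loses at least $\theta/N$ in squared error for each cell outside its block. Giving all cells to one output attains this bound. An intervention aimed at $j$ can affect $k$ only if $P_j(z)=P_k(x)\ne0$, and the mean squared change is then $2$. Thus

$$\delta^{\rm sq}=(m-1)\theta,\qquad\varepsilon^{\rm sq}=\frac{2m(m-1)\theta^2}{N},\qquad\delta^{\rm sq}=\sqrt{\tfrac12\big(1-\tfrac1m\big)N\varepsilon^{\rm sq}}.\tag{5}$$

The proof of Theorem 4 also gives a quantitative form of Theorem 1 and a guarantee for finite tests.

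**Corollary 5** (Few target sets and finite tests)**.** *In the setting of Theorem 4, the following hold.*

1. *Let $\mathcal K$ be separating. For each $K\in\mathcal K$, take a rule $(i_K,\hat\tau_K)$ for $\tau_K$, viewed as one output. Put $\eta_K=\mathbb E\|\tau_K-\hat\tau_K\|^2$ and $\varepsilon_K=\mathbb E\|\tau_{\bar K}(i_K(z)\cdot x)-\tau_{\bar K}(x)\|^2$. Then*
$$\delta^{\rm sq}\le\sum_{K\in\mathcal K}\Big(\eta_K+\sqrt{|K|\,n\,\varepsilon_K}\Big).$$
2. *For an exact rule, let a check draw $j$ uniformly and $x,z\sim\mu$, and fail if $\tau_k(i_j(z)\cdot x)\ne\tau_k(x)$ for some $k\ne j$. If $\delta^{\rm sq}\ge\alpha(m-1)>0$, then $\lceil4n\alpha^{-2}\ln(1/\beta)\rceil$ independent checks contain a failure with probability at least $1-\beta$.*

The proof is in Appendix D. In Example 5.1 with $m=2$ and $\theta=\alpha$, a check fails with probability $\alpha^2/(2N)$. The order $n/\alpha^2$ is therefore necessary for this test.

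## 6 RELATED WORK

**Constructivity and composition.** The closest work is Fan & Zhang (2026). The restricted domains, the exact characterization, and the use of composition as a loss are theirs. They also prove a version for exact transformations, again assuming exact composition. Lorenz & Tull (2026) show that constructive abstractions preserve composition. Massidda et al. (2024) derive disjoint relevant sets for linear models under further assumptions. Zaghw et al. (2026) identify the reparameterizations that preserve constructive abstractions with given blocks. Beckers et al. (2020) relax consistency between two models, whereas our bounds concern the structure of the mapping.

**Disentangled representations.** RAVEL scores whether an intervention changes its target attribute and preserves the others (Huang et al., 2024). Shu et al. (2020) develop a calculus for related exact properties of fixed sets of latent variables. Our rules allow overlapping sets that vary with the source state.

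**Variable partitions and influences.** Several of our techniques come from theoretical computer science. Influences of sets of variables are central to junta testing (Fischer et al., 2004). Bogdanov & Wang (2020) use the Efron–Stein decomposition to learn additive partitions of a single function. O'Donnell et al. (2005) relate query probabilities to influences. The threshold step in Appendix D follows the rounding of Lovász extensions by Chekuri & Ene (2011), and exempting the most expensive part goes back to Dahlhaus et al. (1994). Sampling until few new variables appear, as in Appendix B, resembles the learning of shared oracle queries by Impagliazzo & Rudich (1989).

**Limitations.** The constructive approximation need not be surjective, and its accuracy is measured under $\mu$. Corollary 3 keeps the intervention mapping $\omega_\tau$ and gives no consistency for interventions outside the original domain. The constant in Theorem 2 is optimal uniformly in $m$; we do not determine it for each fixed $m$. We report no experiments.

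## 7 CONCLUSION

The link between composition and constructivity survives approximation, without surjectivity, coverage, or a known partition. The worst-case distance to a constructive mapping is governed by $\sqrt{n\varepsilon}$. We obtained the optimal constants for arbitrary distributions and for one-step checks on independent inputs. In the exact setting, separating families are precisely the families of target sets whose coverage suffices.

## A PROOF OF THEOREM 1

**1 implies 2 and 3.** Suppose $\tau$ is constructive and surjective. Each $\tau_j$ maps its own block onto $\mathcal Y_j$. Hence $(R_K\leftarrow z_{R_K})$ has image $(K\leftarrow\tau_K(z))$ for every $K$ and $z$. Coverage is full, so Theorem FZ applies.

**Either 2 or 3 implies 4.** Let $i$ be minimal with image $(K\leftarrow b)$. Its restriction to $R_K$ still forces $\tau_K=b$, and its cylinder contains $\operatorname{Rst}(i)$. This restriction therefore has the same image. Minimality gives $i\in\mathcal J_\tau^{\rm rel}$.

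For a state $x$, the intervention $q=(R_{[m]}\leftarrow x_{R_{[m]}})$ also belongs to $\mathcal J_\tau^{\rm rel}\subseteq\mathcal J_\tau$. Its image is $(V_H\leftarrow\tau(x))$. By composition preservation, $\tau$ is constant on $\operatorname{Rst}(i\circ q)$ with value $\omega_\tau(i)\cdot\tau(x)$. This cylinder contains $i\cdot x$, which proves 4.

**4 implies 1.** If statement 4 applies to $i$ and $k$ is outside its target set, then $\tau_k(x)=\tau_k(i\cdot x)$ for all $x$. The right side ignores $x_{\operatorname{supp}(i)}$, so $\operatorname{supp}(i)\cap R_k=\varnothing$.

Fix $K\in\mathcal K$. For each value $b$ of $Y_K$, choose a minimal $i_b$ with image $(K\leftarrow b)$. Its support avoids $R_{\bar K}$. For any $z$, the state $i_b\cdot z$ thus agrees with $z$ on $R_{\bar K}$ and has $\tau_K=b$. Since $b$ is arbitrary,

$$\omega_\tau\big(R_{\bar K}\leftarrow z_{R_{\bar K}}\big)=\big(\bar K\leftarrow\tau_{\bar K}(z)\big).\tag{6}$$

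Let $r\in R_{\bar K}$. Choose $z,z'$ differing only at $r$ with $\tau_{\bar K}(z)\ne\tau_{\bar K}(z')$. Let $h$ be a minimal restriction of the intervention in (6) with the same image. Then $r\in\operatorname{supp}(h)$, since otherwise $z'\in\operatorname{Rst}(h)$. Statement 4 applies to $h$, so $r\notin R_K$. Thus $R_K\cap R_{\bar K}=\varnothing$ for all $K\in\mathcal K$. Separation gives constructivity.

**Necessity of separation.** Suppose no member of $\mathcal K$ separates $j$ from $k$. Use one low-level variable with range $\mathcal Y_j\times\mathcal Y_k$ and one with range $\mathcal Y_l$ for each other $l$. Let $\tau$ be the natural bijection. Every intervention lies in $\mathcal J_\tau^{\rm rel}$ and acts on states exactly as its image does, so 2–4 hold. Every set containing both or neither of $j,k$ is covered. However, $R_j=R_k\ne\varnothing$.

Finally, a family is separating exactly when the $m$ membership vectors in $\{0,1\}^{\mathcal K}$ are distinct. Its least possible size is $\lceil\log_2m\rceil$. □

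## B PROOF OF THE BOUNDS IN THEOREM 2

Fix a reference state $x^\circ$. For $s\ge0$, put

$$U^s=\bigcup_{t\le s}\operatorname{supp}(h_t),\qquad B_k^s=U^s\setminus\operatorname{supp}(w_k^s).$$

A variable in $\operatorname{supp}(h_t)$, with $t\le s$, belongs to $\operatorname{supp}(w_k^s)$ for every $k\ne j_t$. Hence $B_1^s,\dots,B_m^s$ are pairwise disjoint.

Let $c^s$ assign to each variable outside $U^s$ its value in $x^\circ$. Define

$$\sigma_k^s(x)=\hat\tau_k\big(c^s\cdot(w_k^s\cdot x)\big).$$

This depends only on $x_{B_k^s}$. Thus $\sigma^s$ is constructive for every outcome of the first $s$ rounds.

Write $y=w_k^s\cdot x$. If $S_k(y)\subseteq U^s$, then $c^s\cdot y\in\operatorname{Rst}(i_k(y))$, so $\sigma_k^s(x)=\hat\tau_k(y)$. Since $d_k\le1$,

$$\sum_k\mathbb E\,d_k\big(\sigma_k^s(x),\hat\tau_k(w_k^s\cdot x)\big)\le u_s:=\sum_k\Pr\big[S_k(w_k^s\cdot x)\not\subseteq U^s\big].$$

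Telescoping over the rounds gives

$$\sum_k\mathbb E\,d_k\big(\tau_k(w_k^s\cdot x),\tau_k(x)\big)\le\frac1m\sum_{t=1}^s\varepsilon_t.$$

The state $x$ is independent of $\sigma^s$, so the expected error of $\sigma^s$ is at least $\delta_\mu(\tau)$. By the triangle inequality,

$$\delta_\mu(\tau)\le u_s+\eta_{s+1}+\frac1m\sum_{t=1}^s\varepsilon_t.\tag{7}$$

The index $j_{s+1}$ is uniform, and $z_{s+1}$ has the law of $x$. They are independent of each other and of the first $s$ rounds. Therefore $\Pr[U^{s+1}\ne U^s]=u_s/m$. An increasing sequence of subsets of $[n]$ changes at most $n$ times, so

$$\sum_{s=0}^{T-1}u_s\le mn.$$

Averaging (7) over $s=0,\dots,T-1$ proves (3).

If $\varepsilon>0$, take $T=\lceil m\sqrt{2n/\varepsilon}\rceil$. Each of the last two terms in (3) is then at most $\sqrt{n\varepsilon/2}$, which proves (2). If $\varepsilon=0$, let $T\to\infty$. □

## C OPTIMALITY OF THEOREM 2

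We use a shared memory in which each output can detect overwritten cells and switch to backups. The number of backups is random, and its law is chosen to spread the damage evenly over the rounds.

**The mapping.** Fix integers $L,N\ge1$ and a probability vector $(c_0,\dots,c_L)$. Put $G(f)=\sum_{l=0}^Lc_lf^l$. On $[0,1]$, we have $0\le G'\le L$ and $0\le G''\le L^2$.

Let $\mathbb T=\mathbb R/\mathbb Z$. There are $N$ cells and $m$ keys, so $n=N+m$. A cell holds a tag and a value, both in $\mathbb T$. A key holds a tag and a list of at most $L$ pairs $(r,a)\in[N]\times\mathbb T$.

To compute $\tau_k$, scan the list of key $k$. At the first pair $(r,a)$ for which cell $r$ has the same tag as the key, return the value of that cell minus $a$. If there is no such pair, return $\bot$. The rule for $k$ copies key $k$ and the cells inspected by the scan, so it is exact. We use the discrete metric.

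**The distribution.** Draw $t,v_1,\dots,v_N,b_1,\dots,b_m$ independently and uniformly from $\mathbb T$. Cell $r$ holds $(t,v_r)$. Independently for each $k$, draw a length $l$ with probability $c_l$, and then $l$ independent uniform addresses. Key $k$ has tag $t$ and the entry $(r,v_r-b_k)$ for each drawn address $r$. Thus $\tau_k=b_k$ unless the list is empty.

**Lemma C.1** (Distance)**.** $\delta_\mu(\tau)\ge m(1-c_0)-L-m^2L^2/N$.

*Proof.* Let $\sigma$ be constructive, and let $\beta_k$ be the fraction of cells relevant to $\sigma_k$. Then $\sum_k\beta_k\le1$. Consider the event that list $k$ is nonempty, avoids these cells, and shares no address with another list. Its probability is at least $1-c_0-L\beta_k-mL^2/N$.

Condition on address lists in this event. Add $\lambda\in\mathbb T$ to $b_k$ and to every $v_r$ addressed by list $k$. This preserves the conditional law, all keys, and all cells relevant to $\sigma_k$. It therefore fixes $\sigma_k$ and adds $\lambda$ to $\tau_k$. Averaging over uniform $\lambda$ shows that $\sigma_k\ne\tau_k$ almost surely on the event. Summing over $k$ proves the claim. □

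**Lemma C.2** (Defect)**.** *For every $s\ge1$,*

$$\varepsilon_s\le\frac{m^2}{N}\sup_{f\in[0,1]}\Big(G'(f)+\frac{L^2}{N}\Big)\Big(1-G(f)+\frac{2L}{m}\Big).\tag{8}$$

*If $c_L=1$, then also $\varepsilon_s\le m^2(s/N)^L$.*

*Proof.* The intervention $w_k^s$ never assigns key $k$. Let $W_k^s$ be the set of cells it assigns, and put $f_k^s=|W_k^s|/N$. The tags it writes come from $z_1,\dots,z_s$. Almost surely, they differ from the tags of $x$ and of all later sources.

Consequently, $\tau_k(w_k^s\cdot x)$ equals $b_k$ if list $k$ has an address outside $W_k^s$, and equals $\bot$ otherwise. Given the first $s$ rounds, the probability that round $s$ changes output $k$ is

$$G(f_k^s)-G(f_k^{s-1}).\tag{9}$$

Condition on the first $s-1$ rounds and on $j_s=j$. Let $f$ be the fraction of cells in $U^{s-1}$, and put $g_k=f-f_k^{s-1}$. This is the fraction of cells in $B_k^{s-1}$, so $g_k\ge0$ and $\sum_kg_k\le1$.

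The scan defining $h_s$ stops at its first address outside $W_j^{s-1}$. It therefore inspects at most one cell outside $U^{s-1}$, and does so with probability at most

$$1-G(f-g_j)\le1-G(f)+Lg_j.$$

Any other cell added to $W_k^{s-1}$ lies in $B_k^{s-1}$. The expected number of such cells is at most $Lg_k$. Hence, conditionally,

$$\mathbb E[f_k^s-f_k^{s-1}]\le\frac{1-G(f)+Lg_j+Lg_k}{N},\qquad f_k^s\le f+\frac1N.$$

Since $0\le G''\le L^2$, expression (9) is at most $(G'(f)+L^2/N)(f_k^s-f_k^{s-1})$. Sum over all $j\ne k$, use $\sum_{j,k}(g_j+g_k)\le2m$, and average over the earlier rounds. This gives (8).

Each round adds at most one cell to $U^s$, so $f_k^s\le s/N$. If $c_L=1$, then (9) is at most $(s/N)^L$, which gives the last claim. □

**The constant.** Write $1-\sqrt{1-f}=\sum_{l\ge1}a_lf^l$. The coefficients are positive and sum to one; they form a Sibuya distribution (Sibuya, 1979). Take $c_l=a_l$ for $1\le l\le L$ and $c_0=\sum_{l>L}a_l$. For $f<1$,

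$$G'(f)\le\frac1{2\sqrt{1-f}},\qquad1-G(f)=\sum_{l=1}^La_l(1-f^l)\le\sqrt{1-f}.$$

Thus $G'(1-G)\le1/2$ on $[0,1]$. As $N\to\infty$ with $m,L$ fixed, the two lemmas give

$$\liminf\delta_\mu(\tau)\ge m(1-c_0)-L,\qquad\limsup n\varepsilon\le m^2\Big(\frac12+\frac{2L^2}{m}\Big).$$

If $\delta_\mu(\tau)\le\sqrt{Cn\varepsilon}$ held for all exact rules, we would have

$$1-c_0-\frac Lm\le\sqrt{C\Big(\frac12+\frac{2L^2}{m}\Big)}.$$

Let $m\to\infty$ and then $L\to\infty$, so that $c_0\to0$. This gives $C\ge2$. □

**The number of rounds.** Given $\alpha\in(0,1)$, take $L>1/\alpha$, $c_L=1$, and $m=2L$. Lemma C.1 gives $\delta_\mu(\tau)\ge m/2-o(1)$. Lemma C.2 gives $n\varepsilon_s=O(n^{1-\alpha L})=o(1)$, uniformly for $s\le n^{1-\alpha}$.

## D PROOFS OF THE ONE-STEP BOUNDS

We use the decomposition of Efron & Stein (1981). Under a product distribution, a square-integrable $\varphi$ is an orthogonal sum $\sum_{A\subseteq[n]}\varphi^A$, and $\mathbb E[\varphi\mid x_B]=\sum_{A\subseteq B}\varphi^A$ for every $B$. For Hilbert-valued functions, apply it in an orthonormal basis. For $Z\subseteq[n]$, define

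$$I_\varphi(Z)=\sum_{A\cap Z\ne\varnothing}\mathbb E\|\varphi^A\|^2=\min_{g\text{ ignoring }x_Z}\mathbb E\|\varphi-g\|^2.$$

This set function is monotone and subadditive. Write $I_k=I_{\tau_k}$. Then

$$\delta^{\rm sq}=\min_{B_1,\dots,B_m\text{ disjoint}}\ \sum_kI_k([n]\setminus B_k).\tag{10}$$

For $Q_1,\dots,Q_n\ge0$ and $H_t=\{r:Q_r>t\}$, termwise integration gives

$$\int_0^\infty I_\varphi(H_t)\,dt=\sum_{A\ne\varnothing}\mathbb E\|\varphi^A\|^2\max_{r\in A}Q_r.\tag{11}$$

**Lemma D.1** (Copying probabilities and influences)**.** *Let $i(z)=(S(z)\leftarrow z_{S(z)})$ and $p_r=\Pr[r\in S(z)]$.*

1. *If $\|\varphi\|\le\rho$ and $\hat\varphi$ is constant on each $\operatorname{Rst}(i(z))$, then, for every $Z$,*
$$I_\varphi(Z)\le\mathbb E\|\varphi-\hat\varphi\|^2+\rho^2\sum_{r\in Z}p_r.$$
2. *For every bounded $\psi$,*
$$\mathbb E\|\psi(i(z)\cdot x)-\psi(x)\|^2\ge\sum_{A\ne\varnothing}\mathbb E\|\psi^A\|^2\max_{r\in A}p_r.$$

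*Proof.* For statement 1, write $u=z_{[n]\setminus Z}$. Let $\Omega$ be the set of $u$ whose fiber gives positive probability to the event $S(z)\cap Z=\varnothing$. By Fubini's theorem, $\Omega$ is measurable and

$$\Pr[u\notin\Omega]\le\Pr[S(z)\cap Z\ne\varnothing]\le\sum_{r\in Z}p_r.$$

For $u\in\Omega$, some $z$ in its fiber has $S(z)\cap Z=\varnothing$. The whole fiber then lies in $\operatorname{Rst}(i(z))$, so $\hat\varphi$ is constant on it. Hence $g=\hat\varphi\,\mathbf 1\{u\in\Omega\}$ ignores $z_Z$. Its squared error is at most $\mathbb E\|\varphi-\hat\varphi\|^2+\rho^2\Pr[u\notin\Omega]$.

For statement 2, fix $z$. The function $x\mapsto\psi(i(z)\cdot x)$ ignores $x_{S(z)}$, so its squared distance from $\psi$ is at least $I_\psi(S(z))$. Average over $z$ and use $\Pr[A\cap S(z)\ne\varnothing]\ge\max_{r\in A}p_r$. □

**Lemma D.2** (Threshold integral)**.** *For $Q_1,\dots,Q_n\ge0$ and $\Delta\ge0$,*

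$$\int_0^\infty\Big(\Delta-\sum_{r:Q_r\le t}Q_r\Big)_+dt\ge\frac{\Delta^2}{n}.$$

*Proof.* If $\sum_rQ_r<\Delta$, the integral is infinite. Otherwise, order the numbers so that $Q_1\le\dots\le Q_n$. Define $y_1,\dots,y_n$ by

$$\sum_{r\le l}y_r=\min\Big\{\Delta,\sum_{r\le l}Q_r\Big\}\qquad(l\in[n]).$$

Then $0\le y_r\le Q_r$ and $\sum_ry_r=\Delta$. The integrand equals $\sum_{r:Q_r>t}y_r$. By the Cauchy–Schwarz inequality, its integral is $\sum_ry_rQ_r\ge\sum_ry_r^2\ge\Delta^2/n$. □

**Proof of (4).** Put $p_{jr}=\Pr[r\in S_j(z)]$. Choose $o(r)$ to maximize $p_{jr}$ over $j$, and set $Q_r=\sum_{j\ne o(r)}p_{jr}$. Then $Q_r\le\sum_{j\ne k}p_{jr}$ for every $k$. Let

$$e_k=\sum_{j\ne k}\mathbb E\|\tau_k(i_j(z)\cdot x)-\tau_k(x)\|^2,$$

so that $\sum_ke_k=\varepsilon^{\rm sq}$. A sum of maxima is at least the maximum of the sums. Hence Lemma D.1(2) and (11) give

$$e_k\ge\sum_{A\ne\varnothing}\mathbb E\|\tau_k^A\|^2\max_{r\in A}\sum_{j\ne k}p_{jr}\ge\int_0^\infty I_k(H_t)\,dt.\tag{12}$$

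Choose $l$ with $e_l$ largest. For $t\ge0$, give every variable in $H_t$ to output $l$, and give each other variable $r$ to output $o(r)$. Put $Z_k=\{r\notin H_t:o(r)\ne k\}$. The complement of block $l$ is $Z_l$. For $k\ne l$, the complement of block $k$ is $H_t\cup Z_k$. By (10), subadditivity, and Lemma D.1(1),

$$\delta^{\rm sq}\le\sum_{k\ne l}I_k(H_t)+\sum_kI_k(Z_k)\le\sum_{k\ne l}I_k(H_t)+\eta^{\rm sq}+\sum_{r:Q_r\le t}Q_r.\tag{13}$$

We may assume $\Delta=\delta^{\rm sq}-\eta^{\rm sq}>0$. Influences are nonnegative, so (12), (13), and Lemma D.2 yield

$$\Big(1-\frac1m\Big)\varepsilon^{\rm sq}\ge\sum_{k\ne l}e_k\ge\int_0^\infty\Big(\Delta-\sum_{r:Q_r\le t}Q_r\Big)_+dt\ge\frac{\Delta^2}{n}.\qquad\square$$

**Proof of the converse in Theorem 4.** Take blocks attaining (10). Set $S_j=B_j$ and $\hat\tau_j=\mathbb E[\tau_j\mid x_{B_j}]$. Then $\eta^{\rm sq}=\delta^{\rm sq}$. Given the variables outside $B_j$, the values $\tau_k(x)$ and $\tau_k(i_j(z)\cdot x)$ are independent and identically distributed. For $j\ne k$, their mean squared difference is therefore $2I_k(B_j)\le2I_k([n]\setminus B_k)$. Summing gives $\varepsilon^{\rm sq}\le2(m-1)\delta^{\rm sq}$. □

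**Proof of Corollary 5.** For statement 1, write $I_K=\sum_{k\in K}I_k=I_{\tau_K}$. Let $Z_K$ attain

$$D_K=\min_{Z\subseteq[n]}\big(I_K([n]\setminus Z)+I_{\bar K}(Z)\big).$$

Put $Q_r=|K|\Pr[r\in\operatorname{supp}(i_K(z))]$. Since $\|\tau_K\|^2\le|K|$, Lemma D.1 and (11) give

$$D_K\le\eta_K+\sum_{r:Q_r\le t}Q_r+I_{\bar K}(H_t)\quad(t\ge0),\qquad\int_0^\infty I_{\bar K}(H_t)\,dt\le|K|\varepsilon_K.$$

By Lemma D.2, $D_K\le\eta_K+\sqrt{|K|n\varepsilon_K}$. Define

$$B_k=\bigcap_{K\in\mathcal K:\,k\in K}Z_K\ \cap\bigcap_{K\in\mathcal K:\,k\notin K}([n]\setminus Z_K).$$

These blocks are disjoint because $\mathcal K$ is separating. Subadditivity gives $\sum_kI_k([n]\setminus B_k)\le\sum_KD_K$, which proves statement 1.

For statement 2, let $\pi$ be the probability that one check fails. Each squared difference is at most $4$, so $\varepsilon^{\rm sq}\le4m(m-1)\pi$. Then (4) gives $\delta^{\rm sq}\le2(m-1)\sqrt{n\pi}$, and hence $\pi\ge\alpha^2/(4n)$. The probability that $M$ independent checks all pass is at most $e^{-\pi M}$. □

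## E OPTIMALITY OF THEOREM 4

We modify Example 5.1, with $\theta=1$, so that a collision has squared cost $1$ instead of mean squared cost $2$. Keep $m$ fixed and let $N\to\infty$.

Add $m$ panels, each consisting of $\ell=\lceil64\ln N\rceil$ independent uniform bits. Then $n=N+m+m\ell=(1+o(1))N$. Call a panel *raised* if more than $5\ell/8$ of its bits are one. By Hoeffding's inequality, a uniform panel is raised with probability at most $e^{-\ell/32}\le N^{-2}$. By the same inequality, the bitwise OR of two independent panels fails to be raised with probability at most $N^{-2}$.

Define $\tau'_k=0$ if there is some $j\ne k$ such that $P_j=P_k$ and panel $j$ is raised. Otherwise, put $\tau'_k=C_{P_k}$.

If any panel of the source $z$ is raised, the rule for $j$ copies all variables. Otherwise, it copies:

- the pointer $P_j$ and the cell it addresses;
- every panel other than panel $j$;
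- those bits of panel $j$ that equal one.

In the second case, the copied panels ensure that $\tau'_j=C_{P_j}$ throughout the cylinder. The rule is therefore exact.

Fix $j\ne k$. Outside an event of probability at most $(2m+1)N^{-2}$, no panel is raised in $x$ or $z$, and exactly panel $j$ is raised in $i_j(z)\cdot x$. In that case, output $k$ changes from $\pm1$ to $0$ if $P_j(z)=P_k(x)$, and is unchanged otherwise. Hence

$$\varepsilon^{\rm sq}(\tau')\le m(m-1)\Big(\frac1N+\frac{4(2m+1)}{N^2}\Big).$$

The mappings $\tau'$ and $\tau$ agree when no panel is raised, so $\sum_k\mathbb E|\tau'_k-\tau_k|^2\le m^2/N^2$. Adding independent unused variables does not change $\delta^{\rm sq}(\tau)$, by (10). The triangle inequality in $L^2$ and (5) now give

$$\sqrt{\delta^{\rm sq}(\tau')}\ge\sqrt{m-1}-m/N.$$

Thus $\delta^{\rm sq}(\tau')\ge m-1-o(1)$, while $n\,\varepsilon^{\rm sq}(\tau')\le m(m-1)+o(1)$. Any bound $\delta^{\rm sq}\le\sqrt{Cn\varepsilon^{\rm sq}}$ for exact rules with $m$ outputs must therefore have $C\ge1-1/m$. □
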